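# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL EXTRAGRADIENT ALGORITHM FOR A SPLIT VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the strong convergence theorem of Nkwuda, Oguntuase and Abass for a solvable split variational inequality problem in real Hilbert spaces, with a monotone Lipschitz operator and a strict pseudocontraction. We assume that the viscosity weights are vanishing and nonsummable, that the inertial displacements are summable, and that the split step sizes stay in a compact subinterval of $(0,1/\|A\|^2)$, where $A$ is the linear operator of the problem. The last condition is implicit in the original proof. A single inequality shows that the iterates enter every small ball around the limit and then stay near it. No preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences is needed. The original hypothesis on the ratio of the inertial and viscosity parameters is not used.

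**MSC 2020.** 47H05; 47H09; 47J25; 49J40.

**Key words.** Split variational inequality, inertial algorithm, Tseng's method, viscosity approximation, strong convergence.

## 1. INTRODUCTION

A self-map $S$ of a real Hilbert space $H$ is called

1. *$L$-Lipschitz* if $\|Sx-Sy\|\le L\|x-y\|$ for all $x,y\in H$, and a *contraction* if this holds with $L<1$;
2. *monotone* if $\langle Sx-Sy,x-y\rangle\ge0$ for all $x,y\in H$;
3. *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\quad\forall\,x,y\in H.$$

We write $F(S)$ for the set of fixed points of $S$. For a nonempty closed convex set $C\subset H$ and a map $f:H\to H$, put
$$VI(C,f)=\{v\in C:\ \langle f(v),q-v\rangle\ge0\ \ \forall\,q\in C\}.$$

When $f$ is monotone and Lipschitz, points of this set can be approximated by the extragradient method of Korpelevich [8]. Tseng [18] replaced its second projection by an explicit correction. Thong and Hieu [16] obtained strong convergence by combining Tseng's step with an Armijo search and the viscosity method of Moudafi [11].

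Split variational inequalities, which involve two spaces linked by a bounded linear operator $A:H_1\to H_2$, go back to Censor, Gibali and Reich [6]. Tian and Jiang [17] proved a weak convergence theorem for the problem of finding a point of
$$\Gamma=\{v\in VI(C,f):\ Av\in F(T)\},\tag{1}$$
where $T$ is nonexpansive on $H_2$. Nkwuda, Oguntuase and Abass [12] allowed $T$ to be strictly pseudocontractive and added inertia in the sense of [1]. Their method is recalled below as Algorithm 3.1, and their main result reads as follows.

**Theorem 1.1** ([12, Theorem 3.4]). *Let $f$ be monotone and Lipschitz, $T$ strictly pseudocontractive, $g$ a contraction and $\Gamma\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm 3.1, with $\{\tau_n\}$ in a compact subinterval of $(0,1/\|A\|^2)$. If*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty,\qquad\frac{\theta_n}{\alpha_n}\to0,$$
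*then $\{x_n\}$ converges strongly to the point $z=P_\Gamma g(z)$.*

The range of $\tau_n$ is not written in the algorithm or the theorem in [12]. It is the range of Tian and Jiang, quoted in [12, Theorem 1.1], and it is used in the proofs of [12, Lemma 3.3 and Theorem 3.4]. Section 4 shows that the statement is false if one only asks that $0<\tau_n<1/\|A\|^2$.

**Remark 1.2.** We know three ways of proving results of this kind.

1. The proof in [12] first bounds the iterates and derives a recursion for $\|x_n-z\|^2$. It then treats two cases, using the lemmas of Xu [20] and Maingé [9]. It also relies on the calculus of averaged maps and the demiclosedness principle.
2. Shorter proofs for related algorithms use the lemma of Saejung and Yotkaew [13]; see, for example, [15]. They still need the preliminary bound and two estimates for squared distances, and the case analysis moves into the proof of that lemma. General convergence theorems for sequences of quasinonexpansive maps, as in [2], likewise contain the main part of the argument.
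3. One can avoid the two cases by keeping the residual, divided by $\alpha_n$, in the error term of Xu's lemma. We recall this device from work on split fixed point problems, such as [19]. The preliminary bound, the squared recursion and Xu's lemma remain.

The purpose of this note is to prove Theorem 1.1 without these ingredients. We work with the distance $\|x_n-z\|$ itself and look only at the steps where it stays large and fails to decrease enough. At those steps one inequality, (11) below, bounds the iterates, forces the residuals to vanish and gives a contradiction. The hypothesis $\theta_n/\alpha_n\to0$ is not needed (Theorem 3.3). Alternatively, the summability hypothesis can be dropped if $\limsup\theta_n/\alpha_n<(1-\rho)/2$, where $\rho$ is the contraction constant of $g$ (Theorem 3.4).

Several ideas are borrowed. The estimates in Lemma 3.1 are the usual ones for the CQ step [4] and for Tseng's step [18], the latter arranged as in [14]. Division of the residual by $\alpha_n$ is the device of Remark 1.2(3). Showing that iterates enter a small neighbourhood and cannot escape from it is a classical strategy in Euclidean spaces; see Fukushima [7], its extension in [5], and the related recent lemma for Halpern's method in [3, Lemma 3.1]. Our contribution is Lemma 3.2, which reaches this conclusion in Hilbert space in one step, with no prior knowledge that the sequence is bounded or asymptotically regular.

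## 2. PRELIMINARIES

We use only the following textbook facts. Bounded sequences in a Hilbert space have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. A contraction of a Hilbert space has a unique fixed point. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies
$$\langle x-P_Kx,\ P_Kx-q\rangle\ge0\quad\forall\,q\in K.\tag{2}$$

The next two lemmas are well known, the first being due to Minty [10]. We include their proofs.

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex, and let $B:H\to H$ be monotone and continuous. Then*
$$VI(K,B)=\{v\in K:\ \langle Bq,v-q\rangle\le0\ \ \forall\,q\in K\}.$$

*Proof.* If $v\in VI(K,B)$ and $q\in K$, then $\langle Bq,v-q\rangle\le\langle Bv,v-q\rangle\le0$. For the converse, replace $q$ by $v+t(q-v)$ with $0<t\le1$, divide by $t$ and let $t\to0$. □

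**Lemma 2.2.** *Let $T:H\to H$ be $\kappa$-strictly pseudocontractive, let $\beta\in[\kappa,1)$ and put $R=(1-\beta)(I-T)$. Then*
$$\|Rs-Rt\|^2\le2\langle Rs-Rt,s-t\rangle\quad\forall\,s,t\in H.\tag{3}$$
*In particular, $R$ is monotone and continuous, and $F(T)=R^{-1}(0)=VI(H,R)$.*

*Proof.* With $w=(I-T)s-(I-T)t$, the hypothesis reads $\|s-t-w\|^2\le\|s-t\|^2+\kappa\|w\|^2$. Hence $2\langle w,s-t\rangle\ge(1-\kappa)\|w\|^2\ge(1-\beta)\|w\|^2$. Multiplying by $1-\beta$ gives (3), and the other assertions follow at once. □

## 3. MAIN RESULT

The following assumptions hold in the whole section. The spaces $H_1,H_2$ are real Hilbert spaces, and $C\subset H_1$ is nonempty, closed and convex. The map $f:H_1\to H_1$ is monotone and $L$-Lipschitz with $L>0$, and $g:H_1\to H_1$ is a contraction with constant $\rho\in[0,1)$. The operator $A:H_1\to H_2$ is bounded and linear, $T:H_2\to H_2$ is $\kappa$-strictly pseudocontractive, and the set $\Gamma$ in (1) is nonempty. We fix $\beta\in[\kappa,1)$ and put $R=(1-\beta)(I-T)$, which is $I-T_\beta$ in the notation of [12]. The parameters satisfy
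$$0<\alpha_n<1,\qquad\theta_n\ge0,\qquad0<a\le\tau_n\le b,\qquad b\|A\|^2<1.$$

**Algorithm 3.1** ([12]).

**Initialization:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H_1$.

**Step 1.** For $n\ge1$, put
$$u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad w_n=P_C(u_n-\tau_nA^*RAu_n),\qquad y_n=P_C(w_n-\lambda_nf(w_n)),$$
where $\lambda_n$ is the largest of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which the resulting $y_n$ satisfies
$$\lambda_n\|f(w_n)-f(y_n)\|\le\mu\|w_n-y_n\|.\tag{4}$$

**Step 2.** Put
$$z_n=y_n-\lambda_n\big(f(y_n)-f(w_n)\big),\qquad x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)z_n.$$

Every step size not exceeding $\mu/L$ passes the test (4). So the search terminates, and $\lambda_n\ge\min\{\gamma,\mu l/L\}>0$.

Lemma 2.1, applied to $(C,f)$ and to $(H_2,R)$, shows that $\Gamma$ consists of the points $v\in C$ such that
$$\langle f(q),v-q\rangle\le0\quad\forall\,q\in C,\qquad\langle Rs,Av-s\rangle\le0\quad\forall\,s\in H_2.\tag{5}$$
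Thus $\Gamma$ is closed and convex, and the contraction $P_\Gamma g$ has a unique fixed point $z$. Put $h=g(z)-z$. By (2),
$$\langle h,v-z\rangle\le0\quad\forall\,v\in\Gamma.\tag{6}$$
We shall write
$$d_n=\|x_n-z\|,\qquad e_n=\|u_n-x_n\|=\theta_n\|x_n-x_{n-1}\|,\qquad\delta_n=\|u_n-z\|-\|z_n-z\|.$$

**Lemma 3.1.** *We have $\delta_n\ge0$ for all $n$. If $\delta_n\to0$ and $u_n\rightharpoonup v$ along an infinite set $J$ of indices, then $z_n-u_n\to0$ along $J$, and $v\in\Gamma$.*

*Proof.* Put $r_n=RAu_n$ and $\xi_n=u_n-w_n$. By (2), $\langle\xi_n-\tau_nA^*r_n,w_n-z\rangle\ge0$. By (3) and $RAz=0$, we have $2\langle r_n,Au_n-Az\rangle\ge\|r_n\|^2$. Therefore
$$\begin{aligned}\|u_n-z\|^2-\|w_n-z\|^2&=\|\xi_n\|^2+2\langle\xi_n,w_n-z\rangle\\&\ge\|\xi_n\|^2+\tau_n\|r_n\|^2-2\tau_n\langle r_n,A\xi_n\rangle\\&\ge(1-b\|A\|^2)\|\xi_n\|^2+a\|r_n-A\xi_n\|^2,\end{aligned}\tag{7}$$
where the last line comes from completing the square.

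Next, $w_n-z_n=(w_n-\lambda_nf(w_n)-y_n)+\lambda_nf(y_n)$. So (2) and the monotonicity of $f$ give
$$\langle w_n-z_n,y_n-q\rangle\ge\lambda_n\langle f(q),y_n-q\rangle\quad\forall\,q\in C.\tag{8}$$
For $q=z$ the right side is nonnegative. Since $\|z_n-y_n\|\le\mu\|w_n-y_n\|$ by (4), we get
$$\begin{aligned}\|w_n-z\|^2-\|z_n-z\|^2&=\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-z_n,y_n-z\rangle\\&\ge(1-\mu^2)\|w_n-y_n\|^2.\end{aligned}\tag{9}$$
Adding (7) and (9) shows that $\delta_n\ge0$.

Now take limits along $J$. The left sides of (7) and (9) add up to at most $2\delta_n\|u_n-z\|$, which tends to $0$. Hence $\xi_n$, $r_n$, $w_n-y_n$ and $z_n-y_n$ tend to $0$. In particular, $z_n-u_n\to0$ and $y_n\rightharpoonup v$, so $v\in C$. As $\inf\lambda_n>0$, the limit of (8) is the first condition in (5). The second is the limit of
$$\langle Rs,Au_n-s\rangle\le\langle r_n,Au_n-s\rangle,$$
which holds because $R$ is monotone. Thus $v\in\Gamma$. □

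**Lemma 3.2.** *Assume that $\alpha_n\to0$ and $e_n\to0$. Let $\varepsilon>0$ and $0<\eta<(1-\rho)\varepsilon$. Then, for all large $n$,*
$$d_{n+1}\le\max\{\varepsilon,\ d_n+e_n-\eta\alpha_n\}.\tag{10}$$

*Proof.* Suppose that (10) fails on an infinite set $J$. For $n\in J$ we have $d_{n+1}>\varepsilon$, so we may form the unit vector $\nu_n=(x_{n+1}-z)/d_{n+1}$. Take the inner product of
$$x_{n+1}-z=\alpha_nh+\alpha_n\big(g(x_n)-g(z)\big)+(1-\alpha_n)(z_n-z)$$
with $\nu_n$, and use $\|z_n-z\|\le d_n+e_n-\delta_n$. This gives
$$d_n+e_n-\eta\alpha_n<d_{n+1}\le\alpha_n\langle h,\nu_n\rangle+\alpha_n\rho d_n+(1-\alpha_n)(d_n+e_n-\delta_n).$$
Rearranging and discarding the nonnegative term $\alpha_ne_n$, we obtain
$$(1-\rho)d_n+\frac{1-\alpha_n}{\alpha_n}\,\delta_n<\eta+\langle h,\nu_n\rangle\qquad(n\in J).\tag{11}$$

The right side is at most $\eta+\|h\|$. Hence, along $J$, the sequence $\{x_n\}$ is bounded and $\delta_n\to0$. After shrinking $J$ we may assume that $x_n\rightharpoonup v$ along $J$, and then also $u_n\rightharpoonup v$. By Lemma 3.1, $v\in\Gamma$ and $z_n-x_n\to0$ along $J$. Consequently
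$$x_{n+1}-x_n=\alpha_n\big(g(x_n)-z_n\big)+(z_n-x_n)\to0\quad\text{along }J.$$
So $\langle h,x_{n+1}-z\rangle\to\langle h,v-z\rangle$, which is nonpositive by (6). Since $d_{n+1}>\varepsilon$ on $J$, it follows that
$$\limsup_{n\in J}\,\langle h,\nu_n\rangle\le0\qquad\text{and}\qquad\liminf_{n\in J}d_n\ge\varepsilon.$$
Now (11) yields $(1-\rho)\varepsilon\le\eta$, a contradiction. □

**Theorem 3.3.** *Under the assumptions of this section, let $\{x_n\}$ be generated by Algorithm 3.1. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, then $\{x_n\}$ converges strongly to $z=P_\Gamma g(z)$.*

*Proof.* Let $\varepsilon>0$ and $\eta=(1-\rho)\varepsilon/2$. Choose $N$ such that (10) holds for $n\ge N$ and $\sum_{n\ge N}e_n\le\varepsilon$.

There is $m\ge N$ with $d_m\le\varepsilon$. Otherwise (10) would give $d_{n+1}\le d_n+e_n-\eta\alpha_n$ for all $n\ge N$, and hence $d_n\to-\infty$. Starting from $m$, induction on (10) gives
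$$d_n\le\varepsilon+\sum_{k=m}^{n-1}e_k\le2\varepsilon\qquad(n\ge m).$$
Thus $d_n\to0$. □

This completes the proof of Theorem 1.1. Its summability hypothesis involves the iterates themselves. Lemma 3.2 also allows us to replace it by a condition on the parameters alone.

**Theorem 3.4.** *Under the assumptions of this section, let $\{x_n\}$ be generated by Algorithm 3.1. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\theta_n/\alpha_n<(1-\rho)/2$, then $\{x_n\}$ converges strongly to $z=P_\Gamma g(z)$.*

*Proof.* Choose $K>0$ such that $\sigma=1-\rho-2K>0$ and $\theta_n\le K\alpha_n$ for large $n$. Put $M_n=\max\{d_n,d_{n-1}\}$. For large $n$ we have $e_n\le2K\alpha_nM_n$, and so
$$\begin{aligned}d_{n+1}&\le\alpha_n\|h\|+\alpha_n\rho d_n+(1-\alpha_n)(d_n+e_n)\\&\le(1-\sigma\alpha_n)M_n+\alpha_n\|h\|\le\max\{M_n,\|h\|/\sigma\}.\end{aligned}$$
Hence $D=\limsup d_n$ is finite, $e_n\to0$ and $\limsup e_n/\alpha_n\le2KD$.

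Suppose that $D>0$. We can then choose $\varepsilon<D$ and $\eta',\eta$ with $2KD<\eta'<\eta<(1-\rho)\varepsilon$. By Lemma 3.2,
$$d_{n+1}\le\max\{\varepsilon,\ d_n-(\eta-\eta')\alpha_n\}$$
for large $n$. Since $\sum\alpha_n=\infty$, the sequence $\{d_n\}$ eventually enters $[0,\varepsilon]$ and stays there. This contradicts $\varepsilon<D$. □

We also recover the two corollaries stated in [12].

**Corollary 3.5.** *Assume the hypotheses of Theorem 3.3 or of Theorem 3.4.*

(i) *If $g$ is constant with value $u$, then $x_n\to P_\Gamma u$.*

(ii) *If $T=I$ and $w_n$ is taken to be $u_n$ in Step 1, then $\{x_n\}$ converges strongly to the fixed point of $P_{VI(C,f)}\,g$.*

*Proof.* Part (i) is a special case. In (ii) we have $r_n=0$ and $\xi_n=0$, so (7) is trivial. The definition of $w_n$ was used nowhere else. □

**Remark 3.6.** The experiment in [12, Section 4] uses $\rho=1/3$, $\alpha_n=1/(n+1)$ and $\theta_n=n/(9n^2+1)$. Here $\theta_n/\alpha_n\to1/9$, so these parameters do not satisfy the ratio condition of Theorem 1.1. They do satisfy that of Theorem 3.4.

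## 4. NUMERICAL EXAMPLE

The following example, which can be computed by hand, shows the role of the bounds on $\tau_n$. Let $H_1=H_2=C=\mathbb R$, $f=0$, $A=I$, $T=-I$, $\kappa=\beta=0$, $g\equiv1$ and $\theta_n=0$. Then $\Gamma=\{0\}$, and Algorithm 3.1 becomes
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-2\tau_n)x_n.$$
In each case below, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\tau_n<1=1/\|A\|^2$.

**Case 1.** Take $x_1=1$, $\alpha_n=1/(n+1)$ and $\tau_n=1/4$. Induction gives $x_n=(2-2^{1-n})/n\to0$, in agreement with Theorem 3.3.

**Case 2.** Take $x_1=1$, $\alpha_n=1/(n+1)$ and $\tau_n=1/(2n+2)$. Induction gives $x_n=(n+1)/(2n)\to1/2\notin\Gamma$.

**Case 3.** Take $x_1=-1$ and $\tau_n=1-2^{-n-3}$. Let $\alpha_n=1/(n+1)$ for odd $n$ and $\alpha_n=2^{-n-2}$ for even $n$. The numbers $k_n=1-(-1)^nx_n$ satisfy $k_1=0$ and
$$k_{n+1}=(1-\alpha_n)(1-2^{-n-2})k_n+(1-\alpha_n)2^{-n-2}+\big(1+(-1)^n\big)\alpha_n.$$
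Hence $0\le k_n\le\frac14+\frac16$, so $|x_n|\ge7/12$ for all $n$.

Thus the conclusion of Theorem 1.1 can fail when $\tau_n$ approaches either end of the interval $(0,1/\|A\|^2)$.

## REFERENCES

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014**, Article 17.

[3] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026).

[4] C. Byrne, *A unified treatment of some iterative algorithms in signal processing and image reconstruction*, Inverse Problems, **20** (2004), 103–120.

[5] A. Cegielski, A. Gibali, S. Reich and R. Zalas, *An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space*, arXiv:1304.0690 (2013).

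[6] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59** (2012), 301–323.

[7] M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Programming, **35** (1986), 58–70.

[8] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody, **12** (1976), 747–756.

[9] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[10] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346.

[11] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[12] F.M. Nkwuda, J.A. Oguntuase and H.A. Abass, *A modified inertial extragradient algorithm for some class of split variational inequality problem*, Mathematica, **67 (90)** (2025), 91–111.

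[13] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[14] M.V. Solodov and B.F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., **7** (1999), 323–345.

[15] B. Tan, L. Liu and X. Qin, *Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems*, arXiv:2007.02746 (2020).

[16] D.V. Thong and D.V. Hieu, *Weak and strong convergence theorems for variational inequality problems*, Numer. Algorithms, **78** (2018), 1045–1060.

[17] M. Tian and B.-N. Jiang, *Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space*, J. Inequal. Appl., **2017**, Article 123.

[18] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

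[19] F. Wang, *A new iterative method for the split common fixed point problem in Hilbert spaces*, Optimization, **66** (2017), 407–415.

[20] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc., **66** (2002), 240–256.
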